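# A degree for uniformly proper subgradient mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an integer-valued topological degree for the Clarke subdifferential of a locally Lipschitz, locally weakly lower semicontinuous function on an arbitrary Banach space, assuming that the subdifferential is uniformly proper near each point. Under this properness assumption, local weak lower semicontinuity at one point of a connected domain implies it at every point. In Hilbert space, we show that the continuation principle for uniformly proper subgradient homotopies holds at an invertible self-adjoint operator if and only if its Morse index or coindex is finite.

## 1 Introduction

The three theorems below concern the solvability of the inclusion $y\in\partial f(x)$ in infinite dimensions. They originate in a criterion of Dontchev and Frankowska [10, Theorem 2]. A mapping $F:\mathbb R^n\rightrightarrows\mathbb R^m$ with locally closed graph is strongly metrically regular at $\bar x$ for $\bar y$, that is, $F^{-1}$ has a single-valued Lipschitz localization there, exactly when its paratingent derivative has trivial kernel and

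$$\bar x\in\operatorname*{Liminf}_{y\to\bar y}F^{-1}(y).\tag{1}$$

The condition on the derivative amounts to the estimate $\|x-x'\|\le\kappa\|y-y'\|$ on the graph near $(\bar x,\bar y)$. Existence, condition (1), has to come from elsewhere. In finite dimensions topology can supply it, as in [4, Theorem 2.3]. In infinite dimensions one often has the estimate with a remainder,

$$\|x-x'\|\le\kappa\|y-y'\|+\|E(x-x')\|\qquad\text{for } y\in F(x),\ y'\in F(x'),\tag{2}$$

where $E$ is a compact linear operator. We ask whether such information supports a degree theory when $F$ is a subdifferential.

Let $X$ be a real Banach space, $\Lambda$ a compact interval, possibly a single point, and $W$ a relatively open subset of $\Lambda\times X$. For $f:W\to\mathbb R$ and $z=(\lambda,x)$, let $F(z)=F_\lambda(x)$ be the Clarke subdifferential of $f_\lambda=f(\lambda,\cdot)$ at $x$, and let $f^\circ(z;\cdot)$ be its support function [9]. Closed unit balls are denoted by $\mathbb B$. We call $f$ *admissible* if each point of $W$ has a neighborhood $N$ with the following properties.

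**(a)** On $N$, the function $f$ is uniformly continuous and is Lipschitz in $x$ uniformly in $\lambda$, and $f^\circ(\cdot\,;v)$ is upper semicontinuous for each $v$.

**(b)** $F$ is *uniformly proper* on $N$: for every $\rho>0$ there is $\eta>0$ such that, for every compact $C\subset X^*$, the set $\{z\in N \mid F(z)\cap(C+\eta\mathbb B)\ne\emptyset\}$ is covered by finitely many balls of radius $\rho$.

Condition (a) is automatic for a single locally Lipschitz function, and also when $f$ is of class $C^1$. For a single function, (b) follows from (2).

We say that $f$ is *locally weakly lower semicontinuous* at $(\lambda,x)$ if the restriction of $f_\lambda$ to some ball centered at $x$ is weakly lower semicontinuous at $x$.

**Theorem 1.** *Let $f$ be admissible and $W$ connected. If $f$ is locally weakly lower semicontinuous at one point, in particular if some $f_\lambda$ has a local minimizer, then it is locally weakly lower semicontinuous at every point of $W$.*

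The main result is the following.

**Theorem 2.** *Consider triples $(f,U,y)$ in which $U\subset X$ is open, $f:U\to\mathbb R$ is admissible and everywhere locally weakly lower semicontinuous, and $F^{-1}(y)$ is compact. To each triple one can assign an integer $\deg(f,U,y)$ with the following properties.*

1. *If $\deg(f,U,y)\ne0$, then $y\in F(U)$.*
2. *If $U_1,U_2\subset U$ are disjoint open sets covering $F^{-1}(y)$, then $\deg(f,U,y)=\deg(f,U_1,y)+\deg(f,U_2,y)$.*
3. *Let $f$ be admissible and locally weakly lower semicontinuous on $W\subset[0,1]\times X$, and let $\{z\in W\mid y\in F(z)\}$ be compact. Then $\deg(f_\lambda,W_\lambda,y)$ is independent of $\lambda$, where $W_\lambda$ is the slice of $W$.*
4. *If $F^{-1}(y)$ is a single point which locally minimizes $f-y$, the degree is $1$. If $X$ is a Hilbert space and $F$ is a bounded invertible self-adjoint operator of finite Morse index $k$, then $\deg(f,X,y)=(-1)^k$.*
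5. *If $f$ is even and $0\in U=-U$, then $\deg(f,U,0)$ is odd.*

By Theorem 1, on a connected domain the semicontinuity in (3) has to be checked at one point only, for one value of $\lambda$.

The established degrees require a particular structure: a compact or condensing perturbation of the identity [12], a smooth Fredholm mapping [14], or the monotonicity condition $(S)_+$ [5]. The same is true of the results for gradients in [3] and [8]. Condition (b) imposes no such form. With $\eta$ proportional to $\rho$, it corresponds to the lower bound for the measure of noncompactness studied in [11]. Chiappinelli and Edmunds [7] used that bound to prove surjectivity of coercive gradients by minimization.

For an example, let $f(x)=\sum_k\phi(x_k)$ on $\ell^2(\mathbb R^2)$, where $\phi=r^2(2+\cos(\theta+5\log r))$ in polar coordinates. Since $|\nabla\phi(\xi)|$ is comparable to $|\xi|$ and $0$ is a minimizer, both theorems apply. The gradient is not differentiable at $0$. It violates $(S)_+$ on every ball around $0$, because $\langle\nabla\phi(\xi),\xi\rangle<0$ for some arbitrarily small $\xi$.

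Theorem 2 can also be applied to $-f$. For the remaining, strongly indefinite, problems the theories in [2] and [3] rely on a Fredholm structure. The third theorem shows that properness cannot take its place, even for Lipschitz gradients.

**Theorem 3.** *Let $A$ be a bounded invertible self-adjoint operator on a Hilbert space $H$, with infinite Morse index and coindex. There are a constant $C$ and an admissible $f$ on $[0,1]\times H$ such that $F:[0,1]\times H\to H$ is single-valued and proper, each $F_\lambda$ is $C$-Lipschitz, and*

$$\|F_\lambda(x)-Ax\|\le C\lambda\qquad\text{for all }\lambda,\ x,$$

*while for a dense set of $y\in H$ the equation $F_\lambda(x)=y$ has no solution with $\lambda>0$.*

The flexibility of critical points of infinite index and coindex is known from [1]. The point of Theorem 3 is that all solutions disappear while uniform properness is retained. We do not know whether (b) can be weakened to ordinary properness in Theorems 1 and 2.

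We close the introduction with notation. The space $\Lambda\times X$ carries the maximum metric, and $K_r$ is the closed $r$-neighborhood of a set $K$. For $z=(\lambda,x)$ we write

$$z+u=(\lambda,x+u),\qquad g_z(u)=f(z+u)-f(z).$$

All deformations preserve $\lambda$. We denote by $\mathcal Y$ the family of closed subspaces of $X$ of finite codimension. A mapping is *compact* if it is continuous with relatively compact range. The Leray–Schauder index of a compact mapping $\Phi$ on a bounded open set $N$ is denoted by $\operatorname{ind}(\Phi,N)$; for its properties see [12].

## 2 Proof of Theorem 1

Call a closed bounded set $N\subset W$ *good* if (b) holds on $N$, the function $f$ is bounded and uniformly continuous there, and the elements of $F(N)$ have norm at most some $L>0$. By a finite covering, every compact $K\subset W$ has a good neighborhood $K_r$.

A *descent field* is a locally Lipschitz $V:W\to\mathbb B$ with $f^\circ(z;V(z))\le0$ everywhere. It has *rate* $\eta$ on $Z$ if $f^\circ(z;V(z))\le-\eta$ on $Z$. Along its trajectories $f$ is nonincreasing, and decreases at rate at least $\eta$ while in $Z$.

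We use the pseudo-gradient construction of [6] in the following form. Let $Z\subset W$ be closed, let $Y\in\mathcal Y$, and suppose that $\|\xi|_Y\|>\eta$ for all $\xi\in F(Z)$. Then there is a $Y$-valued descent field with rate $\eta$ on $Z$. Indeed, the Hahn–Banach theorem gives, for each $z\in Z$, a unit vector $v\in Y$ with $f^\circ(z;v)<-\eta$, and this inequality persists near $z$. Take $v=0$ on $W\setminus Z$ and combine these vectors by a locally Lipschitz partition of unity.

Let $N$ be good. Since $\|\xi|_Y\|=d(\xi,Y^\perp)$ and bounded subsets of $Y^\perp$ are relatively compact, (b) yields the following statement.

**(D)** *For every $\rho>0$ there is $\eta(\rho)>0$ such that, for every $Y\in\mathcal Y$, there are a finite set $S\subset N$ and a $Y$-valued descent field with rate $\eta(\rho)$ on $\{z\in N\mid d(z,S)\ge\rho\}$.*

It is essential that $\eta(\rho)$ does not depend on $Y$. We shall need a consequence of (D), whose proof is postponed to the end of the section.

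**Lemma 1.** *Let $N$ be good, $z+8R\mathbb B\subset N$, $0<\rho\le R$ and $Y\in\mathcal Y$. There are $Y'\in\mathcal Y$, $Y'\subset Y$, and a continuous deformation $\varphi_t:Y'\cap7R\mathbb B\to Y$, $0\le t\le\rho$, such that*

$$\|\varphi_tu-u\|\le t,\qquad g_z(\varphi_tu)\le g_z(u),$$

*and $g_z(\varphi_tu)\le g_z(u)-t\,\eta(\rho)$ whenever $\|u\|\ge4\rho$.*

*Proof (of Theorem 1).* We may assume that $\dim X=\infty$. For $Y\in\mathcal Y$ we have $d(u,Y)\to0$ as $u\to0$ weakly. Since $f$ is locally Lipschitz in $x$, local weak lower semicontinuity at $z$ is therefore equivalent to the following condition for some $r>0$:

$$\text{for every }\varepsilon>0\text{ there is }Y\in\mathcal Y\text{ with }g_z\ge-\varepsilon\text{ on }Y\cap r\mathbb B.\tag{3}$$

*Step 1.* Let $N$ be good and $z+8r\mathbb B\subset N$, and assume (3). Put $\sigma(\rho)=\rho\,\eta(\rho/4)/8$. Then for every $\rho\in(0,r/2]$ there is $Y'\in\mathcal Y$ such that

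$$g_z(u)\ge\sigma(\rho)\qquad\text{for }u\in Y',\ \rho\le\|u\|\le r/2.\tag{4}$$

To see this, take $Y$ from (3) with $\varepsilon=\sigma(\rho)$ and apply Lemma 1 with $\rho/4$. The point $\varphi_{\rho/4}u$ lies in $Y\cap r\mathbb B$, so

$$-\sigma(\rho)\le g_z(\varphi_{\rho/4}u)\le g_z(u)-2\sigma(\rho).$$

Now fix $z_1\in W$ and $R>0$ such that the closed ball $N$ of radius $9R$ around $z_1$ is good. Put $c=R\,\eta(R)$. Choose a ball $Z$ around $z_1$, of radius at most $R$, such that

$$|g_z-g_{z'}|\le c/2\quad\text{on }8R\mathbb B\qquad\text{for all }z,z'\in Z.\tag{5}$$

Suppose that (3) holds at some $z\in Z$, with a radius $r\le R$ that may be very small. We show that (3) then holds throughout $Z$ with the radius $r_0=\min\{R,c/(2L)\}$.

*Step 2.* This step is modeled on the potential well theorem of Ioffe and Schwartzman [13]. For $R\le s\le6R$ let

$$\ell(s)=\sup_{Y\in\mathcal Y}\ \inf_\gamma\ \max\,(g_z\circ\gamma),$$

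where $\gamma$ ranges over the paths in $Y\cap s\mathbb B$ from $0$ to the sphere of radius $s$. The number $\ell(s)$ is finite, and by (4) it is at least $\sigma:=\sigma(r/2)$.

Choose $\rho\le R$ with $4L\rho\le\sigma/2$. Let $t\in(0,R/2]$ be so small that $t\,\eta(R)\le\sigma/2$ and $t':=t\,\eta(R)/\eta(\rho)\le\rho$. We claim that

$$\ell(s-t)\le\ell(s)-t\,\eta(R)\qquad\text{for }5R+t\le s\le6R.\tag{6}$$

Given $Y\in\mathcal Y$, apply Lemma 1 to $(Y,\rho)$ to obtain $(Y',\psi)$, and then to $(Y',R)$ to obtain $(Y'',\varphi)$. For $\varepsilon>0$, take a path in $Y''\cap s\mathbb B$ from $0$ to the sphere of radius $s$ on which $g_z\le\ell(s)+\varepsilon$. Move it first by $\varphi_t$ and then by

$$u\mapsto\psi_{t'\theta(\|u\|)}u,$$

where $\theta:\mathbb R\to[0,1]$ is continuous, equals $1$ up to $9R/2$, and vanishes from $5R$ on.

Neither move increases $g_z$. A point of initial norm at least $4R$ is lowered by at least $t\,\eta(R)$ in the first move. Any other point has norm at most $9R/2$ after that move. Either it is lowered by at least $t'\eta(\rho)=t\,\eta(R)$ in the second move, or its norm is below $4\rho$, in which case

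$$g_z\le\sigma/2\le\ell(s)-t\,\eta(R).$$

The endpoint of the new path has norm at least $s-t$. Its initial point is joined to $0$ by the trajectory of $0$, on which $g_z\le0$. Truncating, we obtain a path in $Y$ from $0$ to the sphere of radius $s-t$ on which $g_z\le\ell(s)+\varepsilon-t\,\eta(R)$. This proves (6).

Iterating (6) with $t=R/k$ for a large integer $k$ gives $\ell(6R)\ge\ell(5R)+c>c$. By (5), there is $Y_0\in\mathcal Y$ such that for every $z'\in Z$,

$$\text{no path in }Y_0\cap\{g_{z'}\le c/2\}\text{ joins }0\text{ to the sphere of radius }6R.\tag{7}$$

*Step 3.* Fix $z'\in Z$ and write $g=g_{z'}$. For $Y\in\mathcal Y$ with $Y\subset Y_0$, let $O_Y$ be the path component of $0$ in $Y\cap6R\mathbb B\cap\{g\le c/2\}$. It contains $Y\cap r_0\mathbb B$, so it suffices to show that

$$m:=\sup_Y\ \inf_{O_Y}g=0.$$

Suppose that $m<0$. Choose $\rho\le R$ with $4L\rho\le|m|$, and $Y\subset Y_0$ with $\inf_{O_Y}g>m-\rho\,\eta(\rho)/2$. Decreasing $\rho$ beforehand if necessary, we may assume that $4L\rho<|m|$. Let $Y'$ and $\varphi$ be given by Lemma 1 at $z'$.

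Since $\inf_{O_{Y'}}g\le m$, there is $u\in O_{Y'}$ with $g(u)<-4L\rho$ and $g(u)<m+\rho\,\eta(\rho)/2$. The first inequality gives $\|u\|\ge4\rho$. By (7), the trajectory $\varphi_tu$ stays in $O_Y$. But $g(\varphi_\rho u)<m-\rho\,\eta(\rho)/2$, which contradicts the choice of $Y$.

Thus every point of $W$ has a neighborhood in which local weak lower semicontinuity holds either nowhere or everywhere. In the second case the radius in (3) is uniform on that neighborhood. Connectedness finishes the proof. ∎

*Proof (of Lemma 1).* Write $z=(\lambda,a)$, and take $S$ and the descent field from (D). For each $(\lambda',s)\in S$ choose a functional of norm one that takes the value $\|s-a\|$ at $s-a$. Let $Y'$ be the intersection of $Y$ with the kernels of these functionals. For $u\in Y'$,

$$\|a+u-s\|\ge\max\{\|s-a\|,\ \|u\|-\|s-a\|\}\ge\|u\|/2.$$

Let $z+\varphi_tu$ be the trajectory starting at $z+u$. Its speed is at most one, so it exists and stays in $N$ for $t\le\rho$. If $\|u\|\ge4\rho$, it remains at distance at least $\rho$ from $S$. ∎

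## 3 Proof of Theorem 2

An *$\varepsilon$-reduction* of a set $D\subset W$ is a homotopy $h_t:D\to W$, $0\le t\le1$, such that $h_0$ is the identity, $f\circ h_t\le f+\varepsilon$ for all $t$, and $h_1(D)$ is contained in a compact subset of $W$. It lies *within* $O$ if its values and that compact set lie in $O$. The construction rests on the following lemma, which we prove afterwards.

**Lemma 2.** *Let $f$ be admissible and locally weakly lower semicontinuous on $W$. Let $O\subset W$ be an open neighborhood of a compact set $K$. Then there is an open set $D$, with $K\subset D\subset O$, which has an $\varepsilon$-reduction within $O$ for every $\varepsilon>0$.*

*Proof (of Theorem 2).* Subtracting $y$ from $f$, we assume that $y=0$. Let $K=\{z\in W\mid0\in F(z)\}$ be compact. The degree is set equal to zero when $K$ is empty.

Suppose that the points $z_k$ lie in a good set and $d(0,F(z_k))\to0$. By (b) the sequence is totally bounded, and by the upper semicontinuity of $f^\circ$ its cluster points lie in $K$. Hence, for every $\delta>0$,

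$$d(0,F(z))\text{ is bounded away from }0\text{ on the part of a good set where }d(z,K)\ge\delta.\tag{8}$$

In particular, there is a descent field with positive rate on that part.

*Models.* Call an open set $O\supset K$ *small* if it is contained in a good set and has an $\varepsilon$-reduction for every $\varepsilon>0$. Small sets exist by Lemma 2, and their open subsets containing $K$ are small.

Let $O$ be small and let $N\supset K$ be open. A *descent map* for $N$ is the time-$\tau$ map $T:\overline N\to O$ of a descent field, where $\tau>0$, $\overline N+\tau\mathbb B\subset O$, and the field has positive rate on $\partial N+\tau\mathbb B$. A homotopy $G_s:\overline N\to O$ is *lowering* if

$$\sup\{f(G_sz)-f(z)\mid z\in\partial N,\ 0\le s\le1\}<0.$$

Any two descent maps are joined by a lowering homotopy: shorten the longer time, and then take convex combinations of the fields.

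A *model* is a triple $(O,N,\Phi)$ in which $\Phi:\overline N\to O$ is continuous, has its range in a compact subset of $O$, and is joined to a descent map by a lowering homotopy.

Models exist, with $N$ as small as we wish. Take $D$ from Lemma 2 for a small set $O$, and use (8) to obtain a descent map $T$ with values in $D$. Then $\Phi=h_1T$ will do, where $h$ is an $\varepsilon$-reduction of $D$ within $O$ and $\varepsilon$ is small.

For a single function, that is, when $\Lambda$ is a point, we define

$$\deg(f,U,0)=\operatorname{ind}(\Phi,N).\tag{9}$$

The index is defined because $f\circ\Phi<f$ on $\partial N$.

*Independence of the model.* Let $(O,N,\Phi)$ be a model, let $T$ be any descent map for $N$, and let $G_s$ be a lowering homotopy from $\Phi$ to $T$. Take an $\varepsilon$-reduction $h$ of the whole set $O$. The homotopies $h_s\Phi$ and $h_1G_s$ are compact. For small $\varepsilon$ they strictly decrease $f$ on $\partial N$, so they have no fixed points there. Therefore

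$$\operatorname{ind}(\Phi,N)=\operatorname{ind}(h_1T,N)\qquad\text{for all sufficiently small }\varepsilon.\tag{10}$$

Let $(O,N',\Phi')$ be another model, with $N'\subset N$. By (8), we can choose $T$ to be a descent map for both sets, and to decrease $f$ by a fixed positive amount on $\overline N\setminus N'$. For small $\varepsilon$ the map $h_1T$ has no fixed point in $\overline N\setminus N'$. By (10) and excision, the two models have the same index.

Finally, given arbitrary models $(O,N,\Phi)$ and $(O',N',\Phi')$, choose a third one with small set $O\cap O'$ and with domain inside $N\cap N'$. It is a model relative to both $O$ and $O'$, so all three indices agree.

*Properties (1)–(3).* Property (1) holds by definition. For (2), take models in $U_1$ and $U_2$ whose small sets are at positive distance from each other. Their union is a model in $U$, and the index is additive.

For (3), take a model for the whole family. Its slices are models for the functions $f_\lambda$. The conclusion follows from the homotopy invariance of the Leray–Schauder index on bounded relatively open subsets of $[0,1]\times X$. If a slice of $K$ is empty, then (8) and (10) show that the corresponding index is zero, in agreement with our convention.

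*Property (4).* Let $K=\{0\}$, $f(0)=0$, and $f\ge0$ on a ball $2r\mathbb B$ contained in a small set $O$. Put

$$m(\delta)=\inf\{f(x)\mid\delta\le\|x\|\le r\},\qquad0<\delta\le r.$$

Following a descent field given by (8) for time $\delta/2$ shows that $m(\delta)>0$. Choose $r>\delta_1>\delta_2>\delta_3>0$ with

$$L\delta_1<m(r),\qquad L\delta_2<m(\delta_1),\qquad L\delta_3<m(\delta_2).$$

Let $N$ be the open ball of radius $\delta_1$. Take a descent field with rate $\eta>0$ on the part of $O$ where $\|x\|\ge\delta_3$. Trajectories starting in $\overline N$ stay in $r\mathbb B$. By any fixed time $t_1>L\delta_1/\eta$ they have all visited $\delta_3\mathbb B$, so at time $t_1$ they lie in $\delta_2\mathbb B$.

Prolong the flow from a short time to $t_1$, and then contract linearly to $0$. This is a lowering homotopy from a descent map to the constant map $0$, whose index is $1$.

Next let $F=A$ have finite Morse index $k$, and let $P_\pm$ be its positive and negative spectral projections. On a sufficiently small ball, $T=e^{-\tau A}$ is a descent map for small $\tau>0$, and $(P_-+sP_+)T$ is a lowering homotopy. The operator $P_-T$ has rank $k$ and $k$ eigenvalues greater than one. Its index is $(-1)^k$.

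*Property (5).* If $f$ is even, replacing $V(x)$ by $(V(x)-V(-x))/2$ preserves the rate of a descent field on symmetric sets. We can therefore take all neighborhoods and finite sets to be symmetric, and all fields to be odd, both above and in the proof of Lemma 2. The resulting $\Phi=h_1T$ is odd. Since $0\in K\subset N$, Borsuk's theorem shows that its index is odd. ∎

*Proof (of Lemma 2).* By the proof of Theorem 1 and compactness, there is $r>0$ such that $K_r\subset O$, the set $N=K_{9r}$ is good, and (3) holds with radius $r$ at every point of $K_r$. Thus (4) holds at every point of $K_r$, with one function $\sigma$.

*Confinement.* Choose $\delta<r/4$ so that $f$ varies by less than $\sigma(r/4)/2$ between points of $N$ at distance at most $2\delta$. Let $D$ be the open $\delta$-neighborhood of $K$. Take a finite $\delta$-net in $K$. Let $Y_0$ be the intersection of the subspaces given by (4) at its points, with $\rho=r/4$.

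Each $z\in D$ is within $2\delta$ of a point $s$ of the net. For $u\in Y_0$ with $\|u\|=r/4$ we obtain

$$f(z+u)>f(s+u)-\tfrac12\sigma(r/4)\ge f(s)+\tfrac12\sigma(r/4)>f(z).$$

Hence a curve in $z+Y_0$ that starts at $z$, and along which $f$ does not increase, stays within $r/4$ of $z$. In particular, it stays in $K_{r/2}$.

*Successive flows.* Given $\varepsilon>0$, put $\rho'=\min\{r/8,\varepsilon/(2L)\}$. Choose $\rho\le\rho'/2$ so that $f$ varies by less than $\sigma(\rho')/2$ between points of $N$ at distance at most $2\rho$.

We define $Y_0\supset Y_1\supset\cdots$ inductively. Given $Y_j$, let $S_j$ and $V_j$ be the finite set and the field provided by (D) for $(Y_j,\rho)$. Let $Y_{j+1}$ be the intersection of $Y_j$ with the subspaces given by (4), with $\rho'$, at the points of $S_j\cap K_r$.

Choose $J$ so that $J\rho\,\eta(\rho)$ exceeds the oscillation of $f$ on $N$. Move each $z\in D$ along $V_0,\dots,V_{J-1}$ in turn, each for time $\rho$. This is a continuous deformation that does not increase $f$ and stays in $K_{r/2}$.

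By the choice of $J$, during some step $j$ the trajectory comes within $\rho$ of a point $s\in S_j$. Necessarily $s\in K_r$. Let $z'$ be the position at the end of that step, so that $d(z',s)\le2\rho$. The final position is $z'+u$, where

$$u\in Y_{j+1},\qquad\|u\|\le r/2,\qquad f(z'+u)\le f(z').$$

By the choice of $\rho$, we have $f(s+u)<f(s)+\sigma(\rho')$. Now (4) forces $\|u\|<\rho'$. Thus every final position is at distance less than $2\rho'$ from the finite set $S_0\cup\dots\cup S_{J-1}$.

*Projection.* Let $s_1,\dots,s_n$ be the $X$-components of the points of this set. Consider the Schauder projection

$$\pi(x)=\frac{\sum_i\alpha_i(x)s_i}{\sum_i\alpha_i(x)},\qquad\alpha_i(x)=\max\{0,\ 2\rho'-\|x-s_i\|\}.$$

Finish the deformation by moving linearly from $x$ to $\pi(x)$. This displaces points by at most $2\rho'\le r/4$, so it stays in $K_r$ and raises $f$ by at most $\varepsilon$. The final map takes its values in the compact set $K_r\cap(\Lambda\times\operatorname{co}\{s_1,\dots,s_n\})$. ∎

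Theorems 1 and 2 together give a continuation principle with no semicontinuity hypothesis, and with it a way to verify (1).

**Corollary 1.** *Let $U\subset X$ be open and connected, let $f$ be admissible on $[0,1]\times U$, and let $\Sigma=\{(\lambda,x)\mid\bar y\in F_\lambda(x)\}$ be compact. Suppose that for $\lambda=0$ there is exactly one solution, and that it locally minimizes $f_0-\bar y$. Then $\Sigma$ contains a connected set joining $\lambda=0$ to $\lambda=1$.*

*If the solution $\bar x$ for $\lambda=1$ is unique, then $F_1$ satisfies (1). If in addition (2) holds with $E=0$ on the graph of $F_1$ near $(\bar x,\bar y)$, then $F_1$ is strongly metrically regular at $\bar x$ for $\bar y$.*

*Proof.* By Theorem 1, applied to $f-\bar y$, the degree is defined. It equals $1$ for all $\lambda$.

Suppose that no connected subset of $\Sigma$ joins the two ends. Then $\Sigma$ has a relatively open and closed subset that contains the initial solution and misses $\lambda=1$. Property (3), applied on a neighborhood isolating this subset, gives $1=0$.

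Now let $\bar x$ be the unique solution for $\lambda=1$. The degree on any small ball around $\bar x$ is $1$. By (8), for $y$ close to $\bar y$ the segment $[\bar y,y]$ misses the image under $F_1$ of the boundary of that ball. By (b), the solutions over this segment form a compact subset of the ball. Property (3), applied to $f_1-\lambda(y-\bar y)$, shows that the ball meets $F_1^{-1}(y)$. This is (1), and the last assertion follows at once. ∎

## 4 Proof of Theorem 3

We keep the quadratic form of $A$ on the leading coordinates of $x$. On the tail, whose starting place depends on $x$, we replace it by a function whose gradient omits a ray.

For $\xi=(\xi',\xi'')\in\mathbb R^2$ put

$$q(\xi)=\xi'\xi'',\qquad p(\xi)=2|\xi|\xi',\qquad\Psi_\mu(\xi)=\nabla(q+p)(\xi)-2\mu\xi,\qquad e=(1,0).$$

The following planar fact is verified after the theorem.

**Lemma 3.** *If $|\mu|\le2.1$, $t\ge0$ and $(\xi,t)\ne0$, then $\Psi_\mu(\xi)+te\notin(-\infty,0]\times\{0\}$. Moreover, there is $c_0>0$ such that for all these $\mu,t,\xi$,*

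$$|\Psi_\mu(\xi)+te|\ge c_0(|\xi|+t).$$

*Proof (of Theorem 3).* The change of variables $x\mapsto|A|^{1/2}x$ reduces $A$ to its sign. We can then split off an orthogonal summand $\ell^2(\mathbb R^2)$ on which $A$ is the gradient of $\sum_kq(x_k)$, and leave the complementary summand unperturbed. Hence we may assume that $H=\ell^2(\mathbb R^2)$ and that $A$ interchanges the two coordinates of each block $x_k$.

*Construction.* Put $\tau_k=\tau_k(x)=\sum_{j\ge k}|x_j|^2$. Choose $T>1$ with $1.01(1+1/\log T)\le1.02$. Take a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ up to $1$ and to $0$ from $T$ on, such that

$$|\chi'(\tau)|\le\frac{1.01}{\tau\log T}\qquad\text{for }\tau>0.$$

Among the indices with $1<\tau_k<T$, the ratio $|x_k|^2/\tau_k$ is at most $1$ for the last one, and at most $\log(\tau_k/\tau_{k+1})$ for the others. Consequently,

$$\sum_k|\chi'(\tau_k)|\,|p(x_k)|\le2.04.\tag{11}$$

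For a number $T_1>1$ to be fixed below, take a smooth $\zeta:\mathbb R\to[0,1]$, equal to $1$ up to $T_1$ and to $0$ from $2T_1$ on. Define

$$w_1(x)=\sum_k\chi(\tau_k)\,p(x_k),\qquad w_2(x)=\sum_k\zeta(\tau_k)\,|x_k|^2x'_{k+1}.$$

Both functions are bounded and continuous, and have bounded Lipschitz gradients. To see the latter, let $\pi_k$ stand for $p(x_k)$ or $|x_k|^2x'_{k+1}$, and differentiate along a line with direction $h$ in the space of finitely supported sequences. Only indices with $\tau_k\le T$, respectively $\tau_k\le2T_1$, contribute. Over these indices $\sum|x_k|^2$ is bounded, and almost everywhere on the line

$$|\dot\tau_k|\le C\|h\|,\qquad|\ddot\tau_k|\le2\|h\|^2,$$

$$\sum|\pi_k|\le C,\qquad\sum|\dot\pi_k|\le C\|h\|,\qquad\sum|\ddot\pi_k|\le C\|h\|^2.$$

Thus, after enlarging $C$, we have $|\dot w_i|\le C\|h\|$ and $|\ddot w_i|\le C\|h\|^2$. By density, $w_i$ is Lipschitz on $H$ and the functions $\frac C2\|\cdot\|^2\pm w_i$ are convex. This gives the assertion.

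Let $M=\sup\|\nabla w_1\|$ and fix $T_1=4(M+1)^2$. Choose $\beta\in(0,1]$ so small that

$$\beta\sup\|\nabla w_2\|\le1,\qquad\beta\bigl(1+(2T_1)^{3/2}\max|\zeta'|\bigr)\le0.06.\tag{12}$$

Put $w=w_1+\beta w_2$ and $G=A+\nabla w$. Then $\|G(x)-Ax\|\le\sqrt{T_1}/2$ for all $x$.

*Omitted values.* If $\tau_j\le1$, differentiation with respect to the block $x_j$ gives

$$G(x)_j=\Psi_{\mu_j}(x_j)+t_je,\qquad t_j=\beta\,\zeta(\tau_{j-1})\,|x_{j-1}|^2\ge0,\tag{13}$$

where $t_1=0$ and

$$-\mu_j=\sum_{k\le j}\chi'(\tau_k)p(x_k)+\beta x'_{j+1}+\beta\sum_{k\le j}\zeta'(\tau_k)|x_k|^2x'_{k+1}.$$

By (11) and (12), $|\mu_j|\le2.1$. For each $x$, formula (13) applies to all large $j$. By Lemma 3, the mapping $G$ omits every $y$ that has infinitely many blocks in $(-\infty,0)\times\{0\}$. These $y$ form a dense set that is invariant under multiplication by positive numbers.

*Properness.* Let $Q_n$ be the orthogonal projection onto the blocks with index at least $n$. We claim that there is $c_1>0$ such that

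$$\|Q_nG(x)\|\ge c_1\|Q_nx\|\qquad\text{for all }n\ge1\text{ and }x\in H.\tag{14}$$

If $\tau_n\ge T_1$, then $\|Q_nG(x)\|\ge\sqrt{\tau_n}-\sqrt{T_1}/2\ge\sqrt{\tau_n}/2$. If $\tau_n\le1$, the estimate follows from (13) and Lemma 3.

In the remaining case, let $j>n$ be the first index with $\tau_j\le1$. Then $\zeta(\tau_{j-1})=1$ and $\tau_j+|x_{j-1}|^2>1$. By (13) and Lemma 3,

$$\|Q_nG(x)\|\ge c_0\max\{\sqrt{\tau_j},\ \beta|x_{j-1}|^2\}\ge c_0\beta/2,$$

while $\|Q_nx\|<\sqrt{T_1}$. This proves (14). The term $w_2$ was introduced for this last case.

*The homotopy.* Define

$$f(\lambda,x)=\sum_kq(x_k)+\lambda^2w(x/\lambda),$$

with the last term equal to zero at $\lambda=0$. Then $F_0=A$ and $F_\lambda(x)=\lambda G(x/\lambda)$ for $\lambda>0$.

The bounds on $w$ show that $f$ is uniformly continuous on bounded sets, that $F$ is continuous, and that the two estimates with the constant $C$ in the theorem hold. Every $F_\lambda$ with $\lambda>0$ omits the dense set found above.

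Finally, every $F_\lambda$ satisfies (14), where we may take $c_1\le1$. Given a compact set of data and $\eta>0$, choose $n$ such that $\|Q_ny\|\le\eta$ on that set. If $F_\lambda(x)$ is within $\eta$ of the set, then (14) bounds $\|x\|$ and gives $\|Q_nx\|\le2\eta/c_1$. Hence these points $(\lambda,x)$ are covered by finitely many balls of radius $3\eta/c_1$. This proves (b) on all of $[0,1]\times H$. It also shows that preimages of compact sets are totally bounded, and hence compact. ∎

*Proof (of Lemma 3).* The mapping $\Psi_\mu$ is positively homogeneous. For a unit vector $\xi=(a,b)$,

$$\Psi_\mu(\xi)=\bigl(b+2+2a^2-2\mu a,\ \ a+2ab-2\mu b\bigr).$$

Suppose that the second component vanishes. Then $b\ne0$ and $\mu=a\,(1+1/(2b))$, and the first component equals $2+2b-1/b$. This number is positive when $b<0$ and when $b\ge3/8$. For $0<b<3/8$ we would have

$$|\mu|>\frac{\sqrt{55}}8\cdot\frac73>2.1.$$

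Thus the first component is positive whenever the second vanishes, which gives the first assertion. The second assertion follows by homogeneity in $(\xi,t)$ and compactness. ∎

Combining the three theorems, we can say exactly which linear problems may serve as starting points for continuation.

**Corollary 2.** *For a bounded invertible self-adjoint operator $A$ on a Hilbert space $H$, the following are equivalent.*

1. *For every admissible $f$ on $[0,1]\times H$ with $F_0=A$, and every $y$ for which $\{(\lambda,x)\mid y\in F_\lambda(x)\}$ is compact, the inclusion $y\in F_1(x)$ has a solution.*
2. *The Morse index or the Morse coindex of $A$ is finite.*

*Proof.* If the index is finite, then $f_0$ is the sum of a convex function and a weakly continuous one. By Theorem 1 the degree is defined along the whole homotopy, and by Theorem 2 it equals $\pm1$. If the coindex is finite, apply this argument to $-f$ and $-y$. If both are infinite, Theorem 3 gives a counterexample. ∎
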